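\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm F}
\newcommand{\ii}{\mathrm i}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\let\hat\widehat

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
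\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Limits of kernelised covariance matrices]{Kernelised covariance matrices, kernel order and the limits of imbalanced spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
PCA can miss a small cluster of a Gaussian mixture because the noise of the large clusters hides it. Dong, Ghosh, Mukherjee and Talukdar recently showed that a covariance matrix built from distant pairs of observations removes the noise of the largest cluster, once the centres are about $p^{1/4}$ apart in dimension $p$. We determine how much further a kernel can go.

We allow an arbitrary nonnegative weight on sets of $q$ observations. Let the cluster sizes be $n_1\ge\dots\ge n_k$. Above separation $C(p\log n)^{1/4}$, the best such kernel performs, in the worst case, as PCA would if every cluster were cut down to at most $n_q$ points. Below separation $(p/\log n)^{1/4}$, no kernel improves on PCA. For dimension reduction, our upper and lower bounds match up to constants in the weak-separation regime, above an explicit accuracy floor. For clustering, they match up to a factor $\log n$ in the squared separation when $p\log n\ll n_q$. In particular, with two comparable large clusters every pairwise kernel loses its advantage, and counting triangles of distant points restores it. The main tool is an anti-concentration inequality for the spectrum of a kernelised covariance matrix, which needs no smoothness, invariance or moment assumption on the kernel.
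\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Spectral clustering with a rare cluster}

Consider $n$ observations in $\R^p$ from $k$ Gaussian clusters with identity covariance, sizes $n_1\ge\dots\ge n_k$, and centres at least $\Delta$ apart. Spectral clustering projects the data on their leading principal components and then applies $k$-means. For clusters of comparable sizes it is well understood, through the work of Vempala and Wang \cite{VW}, L\"offler, Zhang and Zhou \cite{LZZ}, and Zhang and Zhou \cite{ZZ}.

A rare cluster causes trouble at both stages. It contributes about $n_k\Delta^2$ to the scatter matrix. The projection misses it unless this exceeds $\sqrt{pn}$, the fluctuation of the noise eigenvalues. The $k$-means step misses it unless this exceeds $n$, the gain from cutting a large cluster in two.

\subsection{Kernelised covariance matrices}

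Building on Ghosh and Rigollet \cite{GR}, Dong, Ghosh, Mukherjee and Talukdar \cite{DGMT} replace the scatter matrix by
\begin{equation}\label{eq:pair}
\sum_{i<j}\Psi(X_i,X_j)(X_i-X_j)(X_i-X_j)^\top .
\end{equation}
They analyse the kernel that keeps a pair when its squared distance is at least $2p+\Delta^2/2$. In their guarantees, $n$ is replaced by $m=n-n_1$, provided that $\Delta$ is somewhat larger than $p^{1/4}$.

Two questions follow. If there are two large clusters, then $m$ is of order $n$ and the gain disappears. Would a better kernel recover it? Also, \cite[Remark 4.3]{DGMT} explains the scale $p^{1/4}$ by the behaviour of a single pair. Is it an obstacle for the whole sum, whatever the kernel?

We answer both questions for kernels of any order $2\le q\le k$, which weight sets of $q$ observations instead of pairs.
\begin{enumerate}
\item \emph{A kernel of order $q$ can discount the $q-1$ largest clusters, and no more.} The sample size in the PCA bounds can be replaced by $n_q$, and by nothing smaller. Since $m\asymp n_2$, the parameter $m$ of \cite{DGMT} is the right one for the whole family \eqref{eq:pair}.
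\item \emph{Below $\Delta=(p/\log n)^{1/4}$, a kernel cannot discount even one cluster.}
\end{enumerate}
The precise statements are Theorems \ref{thm:dim} and \ref{thm:clu}. The lower bounds cover every nonnegative measurable kernel, including kernels that are not functions of distances and kernels tuned to the cluster sizes.

\subsection{Related work}

Pairwise weighted PCA goes back at least to Koren and Carmel \cite{KC}. Ghosh, Mukherjee and Talukdar \cite{GMT} find the limiting spectrum of \eqref{eq:pair} for monotone or Lipschitz kernels in the absence of clusters. For a related $n\times n$ matrix with a smooth kernel, Couillet and Benaych-Georges \cite{CB} analyse clustering by a Taylor expansion. The optimisation of weights on single observations has been studied in phase retrieval by Lu and Li \cite{LL} and Mondelli and Montanari \cite{MM}. None of these works gives a lower bound over the family \eqref{eq:pair}.

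Our benchmark for PCA is the sharp subspace bound of Cai and Zhang \cite[Theorem 3]{CZ}. Their matching lower bound ranges over all low-rank signals, and so does not apply to a rare cluster. Our optimal kernel weights a pair by the number of cliques containing it, a device used for networks by Benson, Gleich and Leskovec \cite{BGL}.

Our lower bounds concern kernelised covariance matrices, and are not information-theoretic. Above separation $C(p\log n)^{1/4}$ the clusters can be read off the pairwise distances, as has been known since Dasgupta and Schulman \cite{DS} and Arora and Kannan \cite{AK}. The obstruction in (1) therefore persists even when every pair can be classified correctly.

\section{Setup and background}

\subsection{Notation}

The number of clusters $k\ge2$ is fixed. The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants. We write $\ell=\log n$ and assume throughout that
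\begin{equation}\label{eq:standing}
n\ge C_*,\qquad \min\{p,\Delta^2\}\ge C_*\ell,
\end{equation}
where $C_*=C_*(k)$ is sufficiently large. An event holds \emph{with high probability} if its probability is at least $1-Cn^{-10}$.

Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. The orthogonal projection on a subspace $\cU$ is $\Pi_\cU$, and $\one_J$ is the indicator vector of $J\subseteq[n]$. An unmarked vector norm is Euclidean.

\subsection{Gaussian mixture model}

Fix a partition $B_1,\dots,B_k$ of $[n]$ with $|B_a|=n_a$ and $n_1\ge\dots\ge n_k\ge1$. The observations are
\[
X_i=\theta_a+\e_i\quad(i\in B_a),\qquad \e_i\sim\mathcal N(0,I_p)\ \text{independent}.
\]
A general noise level $\sigma$ is covered by reading $\Delta/\sigma$ for $\Delta$. Let $X$ and $E$ be the $p\times n$ matrices with columns $X_i$ and $\e_i$. The signal subspace is $\cU=\Span\{\theta_a-\theta_b\}$.

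\begin{definition}[Separated configurations]
The class $\cC(\Delta)$ consists of the configurations $\Theta=(\theta_1,\dots,\theta_k)$ such that
\[
\Big\|\sum_a\xi_a\theta_a\Big\|^2\ge\frac{\Delta^2}2\sum_a\xi_a^2\qquad\text{whenever }\sum_a\xi_a=0 .
\]
\end{definition}

Such centres are pairwise at least $\Delta$ apart, and $\dim\cU=k-1$. Equality holds for the regular simplex of side $\Delta$, which is the configuration simulated in \cite{DGMT}.

\section{Key ingredients and approach}

\subsection{Kernels of higher order}

\begin{definition}[Kernelised covariance matrix of order $q$]
Let $2\le q\le k$. A \emph{kernel of order $q$} is a symmetric Borel function $\Psi:(\R^p)^q\to[0,\infty)$. It may depend on $p,\Delta,n_1,\dots,n_k$. Each $q$-element set $I\subseteq[n]$ receives the weight $w_I=\Psi((X_i)_{i\in I})$. Put
\[
W_{ij}=\sum_{I\ni i,j}w_I\quad(i\ne j),\qquad L=\diag(W\one_{[n]})-W .
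\]
The diagonal of $W$ does not affect $L$. The kernelised covariance matrix is
\[
K=XLX^\top=\sum_Iw_I\sum_{\{i,j\}\subseteq I}(X_i-X_j)(X_i-X_j)^\top .
\]
\end{definition}

Thus $K$ is a weighted sum of the sample covariance matrices of all $q$-point subsamples. For $q=2$ it is \eqref{eq:pair}. A constant kernel gives centred PCA.

\subsection{Dimension reduction and clustering}

We apply Algorithm 1 of \cite{DGMT} to this Laplacian, omitting an irrelevant scale factor.
\begin{enumerate}
\item Form $S=L^{1/2}$ and $Y=XS$, so that $YY^\top=K$.
\item For a chosen $r\ge k-1$, let the columns of $\hat U_r$ be $r$ leading eigenvectors of $K$.
\item Minimise the $k$-means objective globally on the columns of $\hat P=\hat U_r^\top Y$.
\end{enumerate}
With $\hat\Pi=\hat U_{k-1}\hat U_{k-1}^\top$, the error of dimension reduction is $\cE=\norm{\hat\Pi-\Pi_\cU}_\op$. The clustering error $\cM$ is the number of misclassified observations, minimised over relabellings. Ties may be broken by any measurable rule. If $L=0$, we set $\cE=1$ and $\cM=n$.

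\subsection{The clique kernel}

The upper bounds use
\begin{equation}\label{eq:clique}
\Psi_q(x_1,\dots,x_q)=\prod_{i<j}\one\{\norm{x_i-x_j}^2\ge2p+\Delta^2/2\}.
\end{equation}
For $q=2$ this is the kernel of \cite{DGMT}. The weights take $O(n^2p+n^q)$ operations to compute.

Ideally, $\Psi_q$ keeps the sets whose points come from $q$ different clusters. A point of $B_a$ lies in about $n_1\cdots n_{q-1}\min\{1,n_q/n_a\}$ such sets. Cluster $a$ therefore has total weight proportional to $\min\{n_a,n_q\}$, up to constants.

\section{Main Results}

The effective sample size in the lower bounds is
\begin{equation}\label{eq:nu}
\nu_q=\begin{cases}n_1,&\Delta^4\le p/\log n,\\ n_q,&\text{otherwise}.\end{cases}
\end{equation}
The upper bounds apply in either of two cases:
\begin{itemize}
\item[(P)] $\Psi\equiv1$ and $\nu=n_1$;
\item[(Q)] $\Psi=\Psi_q$, $\nu=n_q$ and $\Delta^4\ge C_*\,p\log n$.
\end{itemize}

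\subsection{Dimension Reduction}

Define
\[
\rho(\nu)=\min\Big\{1,\ \sqrt{\frac p{n_k\Delta^2}}+\frac{\sqrt{p\nu}}{n_k\Delta^2}\Big\}.
\]
The first summand is the error incurred even with known labels. The second is the cost of the noise in $\nu$ observations.

\begin{theorem}[Optimal dimension reduction with a kernel of order $q$]\label{thm:dim}
Let $2\le q\le k$ and assume \eqref{eq:standing}.

\textup{(i)} Suppose that $\Delta^2\le p$ and
\begin{equation}\label{eq:floor}
\rho(\nu_q)\ge C\,\frac{\sqrt{\log n}}{\Delta}.
\end{equation}
Then for every kernel of order $q$ there is $\Theta\in\cC(\Delta)$ such that
\[
\Pb\big(\cE\ge c\rho(\nu_q)\big)\ge\frac1{4\,k!}.
\]

\textup{(ii)} In cases \textup{(P)} and \textup{(Q)}, for every $\Theta\in\cC(\Delta)$, we have $\cE\le C\rho(\nu)$ with high probability.
\end{theorem}

\begin{remark}
Under the hypotheses of (i) we have $\rho(\nu_q)\ge n^{-1/2}$, so the theorem gives
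\[
\inf_{\Psi\text{ of order }q}\ \sup_{\Theta\in\cC(\Delta)}\E\,\cE\asymp
\begin{cases}\rho(n_1),&\Delta^4\le p/\log n,\\ \rho(n_q),&\Delta^4\ge C_*\,p\log n.\end{cases}
\]
Here $\rho(n_1)$ is the PCA rate of \cite{CZ}. In the second range, the estimator of \cite{DGMT} has worst-case error of exact order $\rho(m)$, and is optimal among pairwise kernels. If $n_2\asymp n_1$, no pairwise kernel beats PCA by more than a constant factor. This last conclusion also holds between the two ranges.
\end{remark}

\begin{remark}
The condition $\Delta^2\le p$ covers the weak-separation regime on which \cite{DGMT} focuses. Condition \eqref{eq:floor} is automatic when the smallest cluster is rare enough, namely when
\[
n_k\le c\max\big\{p/\log n,\ \sqrt{\nu_q/\log n}\big\}.
\]
In general it excludes only errors below order $\sqrt{\log n}/\Delta$. For comparison, the bound of \cite[Theorem 4.1]{DGMT} on the regular simplex is never below order $1/\Delta$. We do not prove the lower bound below this floor, or for $\Delta^2>p$.
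\end{remark}

\subsection{Clustering Accuracy}

The next result has no weak-separation assumption.

\begin{theorem}[Separation needed with a kernel of order $q$]\label{thm:clu}
Let $2\le q\le k$ and assume \eqref{eq:standing}.

\textup{(i)} Suppose that $n_k\ge C$ and
\[
n_k\Delta^2+p\le\frac{c\,\nu_q}{\log n}.
\]
Then for every kernel of order $q$ and every $r\ge k-1$ there is $\Theta\in\cC(\Delta)$ such that
\[
\Pb(\cM>n_k/4)\ge\frac1{4\,k!}.
\]

\textup{(ii)} In cases \textup{(P)} and \textup{(Q)}, suppose that $n_k\Delta^2\ge C(\nu+p\log n)$, and take $r=k-1$. Then for every $\Theta\in\cC(\Delta)$, we have $\cM=0$ with high probability.
\end{theorem}

\begin{remark}
Suppose that $p\log n\le cn_q$. Within the range $\Delta^4\ge C_*\,p\log n$, the best kernel of order $q$ needs $\Delta^2$ of order $n_q/n_k$, up to a factor $\log n$.

The separation condition of \cite[Theorem 4.6]{DGMT}, which guarantees $\cM\le n_k/4$ when its constant is large, contains the terms $m/n_k$ and $\sqrt{pm/n_k}$. By (i), no pairwise kernel reduces the first by more than a logarithm. By (ii), the second is not needed if a polynomially small failure probability is acceptable. The failure probability in \cite{DGMT} is $e^{-c(p+m)}$.
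\end{remark}

\begin{remark}
For an example, take $k=3$, $n_1=n_2$, $n_3\asymp n^{1/3}$ and $p\asymp n^{1/2}$. Every pairwise kernel needs $\Delta^2\gg n^{5/12}$ to estimate $\cU$ consistently, and $\Delta^2\gtrsim n^{2/3}/\log n$ to cluster. The triangle kernel $\Psi_3$ estimates $\cU$ consistently and recovers every label as soon as $\Delta^2\ge Cn^{1/4}\sqrt{\log n}$.
\end{remark}

\section{Proof overview}

An arbitrary kernel may be discontinuous and heavy tailed, so $K$ need not be near its mean, and need not have one. All our estimates are therefore relative to the random total weights.

\subsection{The weight of the smallest cluster}

Place the centres at the vertices of a randomly oriented regular simplex. A set of $q$ observations that meets $B_k$ misses one of the $q$ largest clusters. The kernel cannot tell which of these two vertices carries the rare cluster. With constant probability, a rare point thus receives no more weight, up to a constant, than an average point of some cluster of size at least $n_q$. At small separation, a change of measure compares rare points with $B_1$ instead. This is Lemma \ref{lem:mass}.

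\subsection{Dimension reduction}

Suppose that the leading eigenvectors are accurate. Testing the eigenvector equation on suitable vectors shows that the spectrum formed without $B_k$ is nearly flat, on the scale of the rare signal. It also shows that no single point has a large weight (Proposition \ref{prop:flat}).

These two conclusions are unlikely to hold together. Each point of small weight pushes the resolvent of $K$ in the direction of its own noise. The resolvent is thus correlated with the ordinary noise covariance matrix, and cannot be close to the identity (Proposition \ref{prop:spread}). The proof uses the classical leave-one-out resolvent method (see, e.g., \cite{SB}), together with a scale-invariant cutoff that replaces moment assumptions.

\subsection{Clustering}

The square root of a Laplacian is again a Laplacian, and this bounds the transformed rare cluster in terms of its weight. Merging it with another cluster is then cheap, and frees a centre. If $k$-means has no better use for that centre, the transformed data have almost no residual variance. This contradicts a trace bound.

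\appendix

\section{Preliminaries}

We use Gaussian and spherical concentration, the Hanson--Wright inequality and the Davis--Kahan theorem in their standard forms \cite{V}. In particular, let $u$ be uniform on the unit sphere of a $d$-dimensional subspace. Then $\E e^{\ip{u,y}}\le e^{\norm y^2/(2d)}$, and a $1$-Lipschitz function of $u$ is within $C\sqrt{\ell/d}$ of its mean with probability at least $1-n^{-20}$. Also, a $p\times N$ standard Gaussian matrix $G$ satisfies
\begin{equation}\label{eq:wishart}
\norm{GG^\top-NI_p}_\op\le C(\sqrt{pN}+p)
\end{equation}
with probability at least $1-2e^{-p}$.

\begin{lemma}[Noise bounds]\label{lem:noise}
Let $\cT\subseteq\R^p$ be a fixed subspace of dimension at most $k$. With high probability, for all $i,j\in[n]$ and all $v\in\R^n$,
\begin{gather}
|\ip{\e_i,\e_j}-p\one_{\{i=j\}}|\le C\sqrt{p\ell},\qquad\norm{\Pi_\cT\e_i}\le C\sqrt\ell,\label{eq:gram}\\
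\norm{Ev}\le C\big(\sqrt p\,\norm v+\sqrt\ell\,\norm v_1\big).\label{eq:Ev}
\end{gather}
\end{lemma}

\begin{proof}
The bounds \eqref{eq:gram} follow from Bernstein's inequality and a union bound. For \eqref{eq:Ev} we follow \cite[Proposition 3.5]{NT}. Put $s=\lceil p/\ell\rceil$. Since $n^s\le e^{2p}$, with high probability every submatrix of $E$ with at most $s$ columns has norm at most $C\sqrt p$. Split $v$ into blocks $v^1,v^2,\dots$ of $s$ coordinates, in decreasing order of absolute value. Then $\norm{v^{j+1}}\le\norm{v^j}_1/\sqrt s$, and summing over blocks gives the claim.
\end{proof}

\section{Hard configurations and the weight of the smallest cluster}\label{app:prior}

In Appendices \ref{app:prior}, \ref{app:dim} and \ref{app:clu} we write $\nu=\nu_q$ and draw the centres at random. A lower bound on a probability under this draw implies the same bound for some fixed configuration.

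Let $u_1,\dots,u_k$ be a uniformly random orthonormal frame, independent of $E$. Write $u=u_k$ and $\cT=\Span\{u_a\}$. We use two priors:
\[
\text{simplex: }\ \theta_a=\frac\Delta{\sqrt2}u_a;\qquad\qquad
\text{star: }\ \theta_1=0,\quad\theta_a=\sqrt k\,\Delta u_a\ \ (a\ge2).
\]
Unless stated otherwise, the prior is the star if $\Delta^4\le p/\ell$, and the simplex if not. Both are supported on $\cC(\Delta)$, and both satisfy $\cU\subseteq\cT$ and $\norm{\Pi_\cU u}^2\ge1/2$. For either prior, \eqref{eq:Ev} gives
\begin{equation}\label{eq:Xv}
\norm{Xv}\le C\big(\sqrt p\,\norm v+\Delta\norm v_1\big)\qquad(v\in\R^n).
\end{equation}

Define the degrees and masses
\[
d_i=\sum_{I\ni i}w_I,\qquad d_i^0=\sum_{I\ni i,\ I\cap B_k=\emptyset}w_I,\qquad
M_a=\sum_{i\in B_a}d_i^0,\qquad M_*=\sum_{I\cap B_k\ne\emptyset}w_I .
\]

\begin{lemma}[Weight comparison]\label{lem:mass}
Suppose that $\nu\ge n_k\Delta^2$. With probability at least $1/(2\,k!)$, there is $a<k$ such that
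\begin{equation}\label{eq:mass}
n_a\ge\nu\qquad\text{and}\qquad M_*\le C_0\frac{n_k}{n_a}M_a ,
\end{equation}
where $C_0$ depends only on $k$.
\end{lemma}

\begin{proof}
We use the convention $0/0=0$.

\emph{The simplex.} Here $\nu=n_q>n_k$, so $q<k$. Draw $n_1$ observations $X_{a,1},\dots,X_{a,n_1}$ around every centre $\theta_a$. For a permutation $\pi$ of $[k]$, let $X^\pi$ be the data set whose $a$th cluster is $(X_{\pi(a),j})_{j\le n_a}$, and take $X=X^{\mathrm{id}}$. Put $\Phi=\max_{a\le q}M_a/n_a$, regarded as a function of the data set. The rows of the array are exchangeable, so each $\pi$ is equally likely to maximise $\Phi(X^\pi)$. With probability at least $1/k!$, therefore,
\begin{equation}\label{eq:max}
\Phi(X^\pi)\le\Phi(X)\quad\text{for all }\pi.
\end{equation}

For $a\le q$, let $\pi_a$ be the transposition of $a$ and $k$. Let $D_{a,j}$ be the degree $d^0$ of the point $X_{k,j}$ in the data set $X^{\pi_a}$. The variables $(D_{a,j})_{j\le n_a}$ are nonnegative and exchangeable. The share of the first $n_k$ in their sum thus has mean at most $n_k/n_a$. Take $A=2k\cdot k!$. By Markov's inequality, outside an event of probability $q/A\le1/(2\,k!)$,
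\begin{equation}\label{eq:share}
\sum_{j\le n_k}D_{a,j}\le A\frac{n_k}{n_a}\sum_{j\le n_a}D_{a,j}\le An_k\Phi(X^{\pi_a})\qquad(a\le q).
\end{equation}

A $q$-set of $X$ that meets $B_k$ misses some $B_a$ with $a\le q$. Its points then form a $q$-set of $X^{\pi_a}$ that avoids the last cluster and contains some $X_{k,j}$ with $j\le n_k$. Hence $M_*\le\sum_{a\le q}\sum_{j\le n_k}D_{a,j}$. Together, \eqref{eq:max} and \eqref{eq:share} give $M_*\le qAn_k\Phi(X)$, which is \eqref{eq:mass}.

\emph{The star.} Here $\nu=n_1$. Fix $J\subseteq B_k$ with $1\le j=|J|\le q$, and consider the $q$-subsets of $([n]\setminus B_k)\cup J$. Let $m_J$ be the total weight of those that contain $J$. Let $T_J$ be the total weight of those that meet $B_1\cup J$. Then $M_*=\sum_Jm_J$ and $T_J\le M_*+M_1$.

Let $\mathbb Q_J$ be the law under which the points indexed by $J$ are replaced by independent $\mathcal N(0,I_p)$ vectors. Under $\mathbb Q_J$, the points of $B_1\cup J$ are exchangeable. A $q$-set contains at most $\binom qj$ of the $j$-subsets of $B_1\cup J$, so
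\[
\E_{\mathbb Q_J}\frac{m_J}{T_J}\le\binom qj\Big/\binom{n_1+j}j .
\]

Condition on $u_1,\dots,u_{k-1}$ and on the points outside $B_k$. Put $h=\sqrt k\,\Delta$ and $s_J=\sum_{i\in J}X_i$. The true law of $(X_i)_{i\in J}$ has density
\[
\E_u\,e^{h\ip{u,s_J}-jh^2/2}\le\exp\Big\{\frac{h^2}2\Big(\frac{\norm{s_J}^2}{p-k+1}-j\Big)\Big\}
\]
with respect to its law under $\mathbb Q_J$. By \eqref{eq:gram}, the events $\Omega_J=\{\norm{s_J}^2\le jp+C\sqrt{p\ell}\}$ hold simultaneously with high probability. On $\Omega_J$ the density is at most $\exp(C\Delta^2\sqrt{\ell/p})\le C$. Consequently
\[
\E\Big[\frac{M_*}{M_*+M_1};\ \bigcap_J\Omega_J\Big]\le\sum_J\E\Big[\frac{m_J}{T_J};\ \Omega_J\Big]
\le C\sum_{j=1}^q\binom{n_k}j\Big/\binom{n_1+j}j\le C\frac{n_k}{n_1}.
\]
So $M_*/(M_*+M_1)\le Cn_k/n_1$ with probability at least $1/2$. Since $n_1/n_k\ge\Delta^2$ is large, this gives \eqref{eq:mass} with $a=1$.
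\end{proof}

\section{Anti-concentration of the spectrum}

Let $\psi(x)=|x|/(1+|x|)$. For a symmetric $p\times p$ matrix $K$ and $t>0$, put
\[
\omega(K,t)=\min_{z\in\R}\frac1p\sum_{j=1}^p\psi\Big(\frac{\lambda_j(K)-z}t\Big).
\]
This is small when most eigenvalues lie in an interval much shorter than $t$. It is nonincreasing in $t$.

\begin{proposition}[Spread of the spectrum]\label{prop:spread}
There is $\gamma=\gamma(k)>0$ with the following property. Let $K$ be a kernelised covariance matrix of order $q\le k$, formed from at most $n$ independent points $X_i=\mu_i+\e_i$ with deterministic means satisfying $\norm{\mu_i}^2\le kp$. Let $B$ be a fixed set of $N\ge p$ indices, and put $M=\sum_{i\in B}d_i$. If
\[
p^{-1/2}\le\delta\le\gamma\qquad\text{and}\qquad0<\tau\le\frac\gamma\delta\sqrt{\frac pN},
\]
then
\[
\Pb\Big(M>0,\ \ p\max_{i\in B}d_i\le\gamma\tau M,\ \ \omega(K,\tau M)\le\delta\Big)\le C\sqrt{\ell/p}.
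\]
\end{proposition}

\begin{proof}
Until the last line, the constants do not depend on $\gamma$, and we take $\gamma$ small. By \eqref{eq:standing} we may assume $\ell\le\gamma p$. Note that $\tau\le\sqrt p$.

\emph{Step 1: a cutoff.} Let $z$ be the average of the $\lambda_j(K)$ over $p/4<j\le3p/4$. Put $\eta=\tau M$ and $g(x)=\min\{1,(2-x)_+\}$. When $M>0$, define
\[
\bar\omega=\frac1p\sum_j\psi\Big(\frac{\lambda_j(K)-z}\eta\Big),\qquad
\chi=g\Big(\frac{\bar\omega}{10\delta}\Big)\,g\Big(\frac{p\max_{i\in B}d_i}{\gamma\eta}\Big),\qquad
R=\Big(I_p+\ii\,\frac{K-zI_p}\eta\Big)^{-1}.
\]
When $M=0$, set $\chi=0$ and $R=I_p$. Put $F=-\operatorname{Im}R$. The matrix $R$ is complex symmetric with $\norm R_\op\le1$. Comparing eigenvalues gives
\begin{equation}\label{eq:RF}
\tr|F|\le2p\bar\omega,\qquad\norm{R-I_p}_\Fr^2\le2p\bar\omega .
\end{equation}

On the event in the statement, let $z_0$ attain $\omega(K,\eta)$. At most $p/5$ eigenvalues satisfy $\psi((\lambda_j-z_0)/\eta)>5\delta$. Hence all the eigenvalues averaged in $z$ are within $9\delta\eta$ of $z_0$. As $\psi$ is $1$-Lipschitz, $\bar\omega\le10\delta$ and $\chi=1$. It suffices to bound $\E\chi$.

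\emph{Step 2: deleting a point.} For $i\in B$, a prime denotes a quantity computed after deleting every $q$-set that contains $i$. Primed quantities are independent of $\e_i$. Set
\[
K_i=K-K'\succeq0,\qquad Z_i=\e_i^\top F\e_i-\tr F,\qquad Z_i'=\e_i^\top F'\e_i-\tr F',
\]
and write $\chi_i'$ for the primed cutoff. Then
\begin{equation}\label{eq:zero}
\E[\chi_i'Z_i']=0,\qquad\E(Z_i')^2\le2p .
\end{equation}

Let $\Omega$ be the event that $\norm{\sum_{i\in B}(\e_i\e_i^\top-I_p)}_\op\le C\sqrt{pN}$ and that, for all $i\in B$,
\begin{gather*}
\norm{\e_i}^2\le2p,\qquad\tr K_i\le Cpd_i,\qquad\e_i^\top K_i\e_i\ge p^2d_i/2,\\
|Z_i'|\le C\sqrt{p\ell},\qquad\norm{(R'-I_p)\e_i}\le\norm{R'-I_p}_\Fr+C\sqrt\ell .
\end{gather*}
This event has high probability. The operator norm bound is \eqref{eq:wishart}. The first line follows from \eqref{eq:gram} and $|\ip{\e_i,\mu_j}|\le C\sqrt{p\ell}$, which give $\ip{\e_i,X_i-X_j}=p+O(\sqrt{p\ell})$ for $j\ne i$. The second line follows from Hanson--Wright and Gaussian concentration, conditionally on the other points.

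Work on $\Omega\cap\{M>0\}$, and put $t_i=pd_i/\eta$. The sum $\sum_{i\in B}t_i=p/\tau$ is deterministic. The differences $\lambda_j(K)-\lambda_j(K')$ are nonnegative and sum to $\tr K_i$, so $|z-z'|\le Cd_i$. Also $0\le M-M'\le qd_i$. Therefore
\begin{equation}\label{eq:shift}
|z-z'|+|\eta-\eta'|\le C\eta\,t_i/\sqrt p .
\end{equation}
Suppose that $t_i\le1$. Then $\eta'\ge\eta/2$. Since $\psi$ is $1$-Lipschitz in both $x$ and $\log|x|$,
\begin{equation}\label{eq:omegashift}
|\bar\omega-\bar\omega'|\le\frac{\tr K_i}{p\eta}+\frac{|z-z'|}\eta+\log\frac\eta{\eta'}\le\frac{Ct_i}{\sqrt p}\le C\delta t_i .
\end{equation}
The deletion changes each degree by at most $d_i$, and $g$ is $2$-Lipschitz in both $x$ and $\log x$. It follows that
\begin{equation}\label{eq:chishift}
|\chi-\chi_i'|\le Ct_i/\gamma .
\end{equation}
This also holds trivially when $t_i>1$.

\emph{Step 3: each point moves the resolvent.} Work on $\Omega\cap\{\chi>0\}$. Here $t_i\le2\gamma$ and $\bar\omega\le20\delta$, so $\bar\omega'\le C\delta$ by \eqref{eq:omegashift}. Multiply the identity
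\[
\eta R^{-1}-\eta'(R')^{-1}=\ii K_i+\big(\eta-\eta'-\ii(z-z')\big)I_p
\]
by $R'$ on the left and $R$ on the right. By \eqref{eq:shift},
\begin{equation}\label{eq:resolvent}
R'-R=\frac\ii\eta R'K_iR+\Lambda_i,\qquad\norm{\Lambda_i}_\op\le Ct_i/\sqrt p .
\end{equation}
In particular $\norm{R-R'}_\op\le C\gamma$. By \eqref{eq:RF} and the definition of $\Omega$, both $R'\e_i$ and $R\e_i$ are within $C\sqrt{\gamma p}$ of $\e_i$. Taking imaginary parts in \eqref{eq:resolvent} gives
\[
\e_i^\top(F-F')\e_i\ge\frac{\e_i^\top K_i\e_i-C\sqrt\gamma\,p\tr K_i}\eta-C\sqrt p\,t_i,\qquad|\tr(F-F')|\le C\sqrt p\,t_i .
\]
Hence $Z_i-Z_i'\ge pt_i/4$, and $\sum_{i\in B}(Z_i-Z_i')\ge p^2/(4\tau)$. On the other hand, \eqref{eq:RF} and the hypothesis on $\tau$ give
\[
\sum_{i\in B}Z_i=\tr\Big(F\sum_{i\in B}(\e_i\e_i^\top-I_p)\Big)\le Cp\delta\sqrt{pN}\le\frac{C\gamma p^2}\tau\le\frac{p^2}{8\tau}.
\]
So $\sum_{i\in B}Z_i'\le-p^2/(8\tau)$ on $\Omega\cap\{\chi>0\}$.

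\emph{Step 4: taking expectations.} By Step 3 and \eqref{eq:chishift}, on $\Omega$ we have
\[
\sum_{i\in B}\chi_i'Z_i'\le-\frac{p^2}{8\tau}\chi+\frac{Cp\sqrt{p\ell}}{\gamma\tau}.
\]
This includes the case $M=0$, where all the cutoffs vanish. By \eqref{eq:zero}, the left side has mean zero. By Cauchy--Schwarz, $\Omega^c$ contributes at most $Cn^{-4}\sqrt p$ to that mean in absolute value. Since $\tau\le\sqrt p$ and $p\le n$, we conclude that $\E\chi\le C\gamma^{-1}\sqrt{\ell/p}$.
\end{proof}

\section{Proof of the lower bound on dimension reduction}\label{app:dim}

We first record the standard error that remains when the labels are known.

\begin{lemma}[Known labels]\label{lem:oracle}
Under the simplex prior, every estimator $\hat\Pi$ satisfies
\[
\Pb\Big(\norm{\hat\Pi-\Pi_\cU}_\op\ge c\min\big\{1,\sqrt{p/(n_k\Delta^2)}\big\}\Big)\ge\frac13 .
\]
\end{lemma}

\begin{proof}
Let $y$ be the projection of the sample mean of $B_k$ on $\{u_1,\dots,u_{k-1}\}^\perp$. Given $X$ and $u_1,\dots,u_{k-1}$, the density of $u$ depends only on $\ip{u,y}$. Replacing $u$ by $\tilde u=2\ip{u,y}y/\norm y^2-u$ therefore preserves the joint law of the frame and the data. With high probability,
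\[
\norm{u-\tilde u}=2\sin\angle(u,y)\ge c\min\big\{1,\sqrt{p/(n_k\Delta^2)}\big\}.
\]
Since $\Pi_\cU u_1=u_1-k^{-1}\sum_au_a$, the two signal projections differ by at least $\norm{u-\tilde u}/k$ in norm. One of the two errors is at least half of this, and the two errors have the same law.
\end{proof}

Write $K=K_0+K_*$, where $K_0$ is the sum over the $q$-sets that avoid $B_k$. Correspondingly, $K_*=XL_*X^\top$ for a Laplacian $L_*$.

\begin{proposition}[Accuracy forces a flat spectrum]\label{prop:flat}
Let $\Delta^2\le p\le n$ and $\sqrt\ell/\Delta\le\delta\le c$. Under either prior, the following holds with high probability. If $\cE\le\delta$, then every $\vartheta>0$ with $\vartheta\ge M_*\Delta^2$ satisfies
\[
p\max_id_i\le C\vartheta\qquad\text{and}\qquad\omega(K_0,C\vartheta)\le C\delta .
\]
\end{proposition}

\begin{proof}
Put $D=p\max_id_i$ and $t=\vartheta+\sqrt{D\vartheta}$. We work on the event of Lemma \ref{lem:noise} and on two further events of high probability, given by \eqref{eq:generic} and \eqref{eq:v}. None of them depends on $\vartheta$. Note that $\sqrt{\ell/p}\le\delta$.

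\emph{Step 1: the direction $u$ is generic for $K_0$.} Let $Q_j$ project on the first $j$ eigenvectors of $K_0$, and put $y_j=Q_ju-(j/p)u$. Given $E$ and $u_1,\dots,u_{k-1}$, the $Q_j$ are fixed and $u$ is uniform on the unit sphere of a subspace of codimension $k-1$. Apply spherical concentration to $u^\top Q_ju$, to $u_a^\top Q_ju$ for $a<k$, and to $\e_i^\top Q_ju$. Since $\norm{\theta_a}^2\le kp$, with high probability
\begin{equation}\label{eq:generic}
\norm{y_j}\le1,\qquad\norm{\Pi_\cT y_j}\le C\sqrt{\ell/p},\qquad\max_i|\ip{X_i,y_j}|\le C\sqrt\ell\qquad(j\le p).
\end{equation}
For $f:\R\to\R$ of total variation $V(f)$, write
\[
[f]=\frac1p\tr f(K_0),\qquad y_f=f(K_0)u-[f]u .
\]
Summation by parts gives $y_f=\sum_{j<p}\{f(\lambda_j(K_0))-f(\lambda_{j+1}(K_0))\}y_j$. So $y_f$ satisfies the bounds \eqref{eq:generic} multiplied by $V(f)$, simultaneously for all $f$.

\emph{Step 2: the action of $K_*$.} Suppose that $\max_i|\ip{X_i,y}|\le H$, and put $x=L_*X^\top y$. Then $|x_i|\le2qH(d_i-d_i^0)$, and $\sum_i(d_i-d_i^0)=qM_*$. By \eqref{eq:Xv},
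\[
\norm{K_*y}=\norm{Xx}\le CH\big(\sqrt{DM_*}+\Delta M_*\big)\le CHt/\Delta .
\]
Taking $y=u$ and $y=y_f$ gives
\begin{equation}\label{eq:Kstar}
\norm{K_*u}\le Ct,\qquad\norm{K_*y_f}\le C\delta tV(f).
\end{equation}

\emph{Step 3: the eigenvector equation.} Assume $\cE\le\delta$. Then $\norm{\hat\Pi u}\ge1/2$. So, up to sign, some column $\hat u$ of $\hat U_{k-1}$ has $\alpha=\ip{\hat u,u}\ge c$. Let $\lambda$ be its eigenvalue. As $\hat u$ is within $\delta$ of $\cT$, Step 1 gives $|\ip{\hat u,y_f}|\le C\delta V(f)$ for all $f$.

Put $b=\ip{\hat u,K_*u}/\alpha$, so that $|b|\le Ct$, and put $\tilde f(x)=(\lambda-x)f(x)$. The equation $K\hat u=\lambda\hat u$ implies $\ip{\hat u,\tilde f(K_0)u}=\ip{\hat u,K_*f(K_0)u}$, that is,
\[
\alpha\,[\tilde f-bf]=\ip{\hat u,K_*y_f}-\ip{\hat u,y_{\tilde f}} .
\]
Choose $z=\lambda-b$ and $f(x)=\sgn(z-x)/(t+|z-x|)$. Then $(\tilde f-bf)(x)=\psi((x-z)/t)$. Also $V(f)=4/t$ and $V(\tilde f)\le2+4|b|/t\le C$. By \eqref{eq:Kstar},
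\begin{equation}\label{eq:flat}
\frac1p\sum_j\psi\Big(\frac{\lambda_j(K_0)-z}t\Big)\le C\delta .
\end{equation}

\emph{Step 4: no point is heavy.} Fix $i$, and write $K=K'+K_i$, where $K_i$ is the sum over the $q$-sets containing $i$. We have $\tr K_i\le Cpd_i$. By \eqref{eq:flat} and $K\succeq K_0$, we have $\lambda_j(K)\ge z-t\ge\lambda-Ct$ for $j\le4p/5$. With $s=\lfloor p/4\rfloor$, Weyl's inequalities give, for $k\le j\le p/2$,
\begin{equation}\label{eq:window}
\lambda\ge\lambda_k(K)\ge\lambda_j(K')\ge\lambda_{j+s}(K)-\lambda_{s+1}(K_i)\ge\lambda-C(t+d_i).
\end{equation}

Project $\e_i$ on the span of the eigenvectors of $K'$ with indices $k\le j\le p/2$, and let $v$ be the normalised projection. Given the frame and the other points, this span is fixed and $v$ is uniform on its unit sphere. With high probability, for every $i$,
\begin{equation}\label{eq:v}
\ip{v,\e_i}\ge\sqrt p/2,\qquad\norm{\Pi_\cT v}\le C\sqrt{\ell/p},\qquad\max_{j\ne i}|\ip{v,X_j}|\le C\sqrt\ell .
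\end{equation}
These bounds give $v^\top K_iv\ge pd_i/5$ and $\norm{\hat\Pi v}\le C\delta$. By \eqref{eq:window}, $\norm{(K'-\lambda I_p)v}\le C(t+d_i)$. The matrix $K-\lambda I_p$ commutes with $\hat\Pi$ and is negative semidefinite on its kernel. Hence
\[
\frac{pd_i}5-C(t+d_i)\le v^\top(K-\lambda I_p)v\le\ip{\hat\Pi v,(K-\lambda I_p)v}\le C\delta(pd_i+t).
\]
For small $\delta$ this gives $D\le Ct=C(\vartheta+\sqrt{D\vartheta})$. Therefore $D\le C\vartheta$ and $t\le C\vartheta$, and \eqref{eq:flat} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}\textup{(i)}]
If $\nu\le\max\{p,n_k\Delta^2\}$, then $\rho(\nu)\le2\min\{1,\sqrt{p/(n_k\Delta^2)}\}$, and Lemma \ref{lem:oracle} suffices. So assume the contrary. Then $p\le n$ and $\rho(\nu)\le2\sqrt{p\nu}/(n_k\Delta^2)$.

Put $\delta=c_1\rho(\nu)$, with $c_1$ a small constant fixed below. Taking the constant in \eqref{eq:floor} to be at least $1/c_1$ ensures $\delta\ge\sqrt\ell/\Delta$.

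Suppose that $\cE\le\delta$, that \eqref{eq:mass} holds for some $a$, and that the event of Proposition \ref{prop:flat} occurs. If $M_*=0$, letting $\vartheta\downarrow0$ shows that $L=0$, which contradicts $\cE<1$. So $M_*>0$, and hence $M_a>0$. Apply the proposition with $\vartheta=C_0n_k\Delta^2M_a/n_a$. For constants $C_1,C_2\ge1$ that do not depend on $c_1$, and $\tau_a=C_1n_k\Delta^2/n_a$, we obtain
\begin{equation}\label{eq:bad}
M_a>0,\qquad p\max_{i\in B_a}d_i^0\le\gamma\tau_aM_a,\qquad\omega(K_0,\tau_aM_a)\le C_2\delta .
\end{equation}

Now fix $a<k$ with $n_a\ge\nu$, and condition on the frame. Apply Proposition \ref{prop:spread} to the points outside $B_k$, with $B=B_a$ and with $C_2\delta$ in place of $\delta$. Its hypotheses hold for small $c_1$, because $n_a>p$, $p^{-1/2}\le C_2\delta\le C_2c_1$, and
\[
C_2\delta\,\tau_a\sqrt{n_a/p}\le2c_1C_1C_2\sqrt{\nu/n_a}\le\gamma .
\]
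So \eqref{eq:bad} has probability at most $C\sqrt{\ell/p}$. By Lemma \ref{lem:mass}, a union bound over $a$, and \eqref{eq:standing},
\[
\Pb(\cE>\delta)\ge\frac1{2\,k!}-C\sqrt{\ell/p}-Cn^{-10}\ge\frac1{4\,k!}.\qedhere
\]
\end{proof}

\section{Proof of the lower bound on clustering accuracy}\label{app:clu}

For $J\subseteq[n]$, write $L(J)=\sum_{i\in J}L_{ii}$.

\begin{lemma}[Square root of a Laplacian]\label{lem:sqrt}
For every $J\subseteq[n]$,
\[
\norm{S\one_J}^2\le L(J),\qquad\norm{S\one_J}_1^2\le4|J|L(J).
\]
\end{lemma}

\begin{proof}
The first bound holds because $\norm{S\one_J}^2=\one_J^\top L\one_J$ and the off-diagonal entries of $L$ are nonpositive. For the second, write $L=\beta(I_n-T)$ with $\beta>0$ and $T$ symmetric and stochastic. All nonconstant coefficients in the power series of $\sqrt{1-x}$ are negative. Hence the off-diagonal entries of $S$ are nonpositive. As $S\one_{[n]}=0$, the $i$th column of $S$ has $1$-norm $2S_{ii}\le2\sqrt{L_{ii}}$. Sum over $J$ and apply Cauchy--Schwarz.
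\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clu}\textup{(i)}]
The events of Lemmas \ref{lem:noise} and \ref{lem:mass} hold together with probability at least $1/(4\,k!)$. We assume that they hold and that $\cM\le n_k/4$, and derive a contradiction. In particular $\tr L>0$. Put
\[
\Gamma=\frac{p+n_k\Delta^2}\nu\,\tr L .
\]
Since $L_{ii}=(q-1)d_i$, \eqref{eq:mass} gives $L(B_k)\le C(n_k/\nu)\tr L$. Lemma \ref{lem:sqrt}, \eqref{eq:Xv} and \eqref{eq:Ev} give, for all $J$,
\begin{equation}\label{eq:sums}
\norm{Y\one_J}^2\le CL(J)(p+\Delta^2|J|),\qquad\norm{ES\one_J}^2\le CL(J)(p+\ell|J|).
\end{equation}

\emph{Step 1: merging the smallest cluster is cheap.} Label the fitted clusters $\hat B_a$ to match the true ones. Their fitted centres $\zeta_a$ are the means of the corresponding columns of $\hat P$. Let $\zeta$ be the mean of the columns indexed by $\hat B_k\cap B_k$. We have $|\hat B_1|\ge3n_1/4$ and $|\hat B_k\cap B_k|\ge3n_k/4$. So \eqref{eq:sums} gives
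\[
n_k\norm{\zeta_1}^2+n_k\norm\zeta^2\le C\Gamma .
\]
Every column in $\hat B_k$ is at least as close to $\zeta_k$ as to $\zeta_1$. By convexity the same holds for $\zeta$, so $\norm{\zeta_k-\zeta_1}\le2\norm{\zeta-\zeta_1}$. Assigning all of $\hat B_k$ to $\zeta_1$ thus raises the objective by
\[
|\hat B_k|\,\norm{\zeta_k-\zeta_1}^2\le C\Gamma .
\]

\emph{Step 2: the residuals are small.} Let $A_1,\dots,A_{k-1}$ be the classes of this merged solution. Let $Z$ be its residual matrix, with columns $Z_i=\hat P_{\cdot,i}-\zeta_a$ for $i\in A_a$. Giving a nonempty set $J\subseteq A_a$ its own centre lowers the objective by $\norm{Z\one_J}^2/|J|$. The original solution was optimal, so this is at most $C\Gamma$.

Fix a unit vector $x\in\R^r$. Within a class, the $j$th largest positive value of $\ip{x,Z_i}$ then has square at most $C\Gamma/j$. The same holds for $-x$. Summing over $j$ and over the classes gives
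\[
\norm Z_\op^2\le C\Gamma\ell .
\]

\emph{Step 3: the trace.} Let $Q$ project on $\Span\{\one_{A_a}\}$. Then $\hat P(I_n-Q)=Z(I_n-Q)$. Since $\hat P\one_{[n]}=0$, the matrix $\hat PQ$ has rank at most $k-2$. As $r\ge k-1$,
\[
\norm{Y-\hat U_r\hat P}_\op\le\sigma_{k-1}(Y)=\sigma_{k-1}(\hat P)\le\norm Z_\op .
\]
Hence $\norm{Y(I_n-Q)}_\op\le2\norm Z_\op$.

Put $\Pi=I_p-\Pi_\cT$, so that $\Pi Y=\Pi ES$. By \eqref{eq:gram},
\[
\norm{\Pi Y}_\Fr^2=\sum_{i<j}W_{ij}\norm{\Pi(\e_i-\e_j)}^2\ge\frac p2\tr L .
\]
By \eqref{eq:sums} and $|A_a|\ge3n_k/4$,
\[
\norm{\Pi Y}_\Fr^2\le4p\norm Z_\op^2+\sum_a\frac{\norm{ES\one_{A_a}}^2}{|A_a|}\le Cp\Gamma\ell+C\Big(\frac p{n_k}+\ell\Big)\tr L .
\]
Since $n_k$ and $p/\ell$ are large, $\tr L\le C\Gamma\ell$. This says that $\nu\le C\ell(p+n_k\Delta^2)$, which contradicts the hypothesis when $c$ is small.
\end{proof}

\section{Proof of the upper bounds}

We treat cases (P) and (Q) together, with $\nu$ as defined there. The configuration $\Theta\in\cC(\Delta)$ is now fixed.

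\subsection{Ideal weights}

In case (Q), apply \eqref{eq:gram} with $\cT$ the span of the centres. For distinct $i\in B_a$ and $j\in B_b$,
\[
\norm{X_i-X_j}^2=2p+\norm{\theta_a-\theta_b}^2+O\big(\sqrt{p\ell}+\norm{\theta_a-\theta_b}\sqrt\ell\big).
\]
So with high probability $\Psi_q$ selects exactly the $q$-sets that meet $q$ different clusters. It suffices to analyse, without any conditioning, the procedure that uses these deterministic weights.

After rescaling, $W_{ij}=\kappa_{ab}$ for $i\in B_a$ and $j\in B_b$. In case (P), $\kappa_{ab}=1/n$. In case (Q), $\kappa_{aa}=0$ and
\[
\kappa_{ab}=\frac{e_{q-2}(n_j:j\ne a,b)}{n_1\cdots n_{q-1}}\qquad(a\ne b),
\]
where $e_s$ is the elementary symmetric polynomial of degree $s$. In both cases,
\begin{equation}\label{eq:ideal}
\beta_a:=\sum_bn_b\kappa_{ab}\le C\min\{1,\nu/n_a\},\qquad n_1n_b\kappa_{1b}\ge c\min\{n_b,\nu\}\quad(b\ge2).
\end{equation}
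This is immediate in case (P). In case (Q), $\beta_a=(q-1)e_{q-1}(n_j:j\ne a)/(n_1\cdots n_{q-1})$, and each polynomial is comparable to its largest monomial.

Let $\Pi_a$ project on the vectors supported on $B_a$ with zero sum. Then $L\Pi_a=\beta_a\Pi_a$, and $L$ preserves the vectors that are constant on clusters. This extends the decomposition of the ideal Laplacian in \cite{DGMT}. With $\bar X_a$ the sample mean of $B_a$, it gives
\begin{equation}\label{eq:between}
K=K_{\rm b}+\sum_a\beta_aE\Pi_aE^\top,\qquad
K_{\rm b}=\sum_{a<b}n_an_b\kappa_{ab}(\bar X_a-\bar X_b)(\bar X_a-\bar X_b)^\top .
\end{equation}

\subsection{Dimension reduction}

\begin{proof}[Proof of Theorem \ref{thm:dim}\textup{(ii)}]
Since $\cE\le1$, we may assume $\rho(\nu)\le c$. With high probability $\norm{\bar X_a-\theta_a}\le2\sqrt{p/n_k}$ for all $a$. Hence
\begin{equation}\label{eq:means}
\Big\|\sum_a\xi_a\bar X_a\Big\|\ge\frac\Delta2\norm\xi\qquad\text{whenever }\sum_a\xi_a=0 .
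\end{equation}
For the same reason, $\bar\cU=\Span\{\bar X_a-\bar X_b\}$ satisfies $\norm{\Pi_{\bar\cU}-\Pi_\cU}_\op\le C\sqrt{p/(n_k\Delta^2)}$.

Keep only the terms with $a=1$ in $K_{\rm b}$. By \eqref{eq:ideal} and \eqref{eq:means}, $\lambda_{k-1}(K_{\rm b})\ge cn_k\Delta^2$, and the range of $K_{\rm b}$ is $\bar\cU$. By \eqref{eq:wishart} and \eqref{eq:ideal}, the matrix $K-K_{\rm b}$ is within
\[
C\sum_a\beta_a(\sqrt{pn_a}+p)\le C(\sqrt{p\nu}+p)
\]
of a multiple of the identity. The Davis--Kahan theorem gives
\begin{equation}\label{eq:DK}
\norm{\hat\Pi-\Pi_{\bar\cU}}_\op\le\frac{C(\sqrt{p\nu}+p)}{n_k\Delta^2}\le C\rho(\nu),
\end{equation}
and the triangle inequality finishes the proof.
\end{proof}

\subsection{Exact recovery}

\begin{proof}[Proof of Theorem \ref{thm:clu}\textup{(ii)}]
The hypothesis makes $\rho(\nu)$ small, so \eqref{eq:means} and \eqref{eq:DK} hold. Write $\hat U=\hat U_{k-1}$, and put
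\[
\mu_a=\hat P\one_{B_a}/n_a,\qquad s_a=\Delta\sqrt{\min\{1,\nu/n_a\}} .
\]
For $q>2$ the transform shrinks the large clusters towards each other, so we measure cluster $a$ on its own scale $s_a$.

\emph{Step 1: separation.} Let $a>b$ and $v=\one_{B_a}/n_a-\one_{B_b}/n_b$. For $x\in\R^n$ with cluster averages $\bar x_j$, \eqref{eq:ideal} gives
\[
x^\top Lx\ge\sum_{j\ge2}n_1n_j\kappa_{1j}(\bar x_j-\bar x_1)^2\ge c\min\{n_a,\nu\}\ip{v,x}^2 .
\]
The square root is operator monotone, so $v^\top Sv\ge c\sqrt{\min\{n_a,\nu\}}\,\norm v^3$.

Put $\xi_j=\one_{B_j}^\top Sv$. Then $v^\top Sv=\xi_a/n_a-\xi_b/n_b\le\norm v^2\norm\xi$. As $\norm v\ge n_a^{-1/2}$, we get $\norm\xi\ge cs_a/\Delta$. The vector $Sv$ is constant on clusters and has zero sum. Hence $\sum_j\xi_j=0$ and $\mu_a-\mu_b=\hat U^\top\sum_j\xi_j\bar X_j$. By \eqref{eq:means} and \eqref{eq:DK}, there is $c_0>0$ such that
\begin{equation}\label{eq:sep}
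\norm{\mu_a-\mu_b}\ge10c_0\max\{s_a,s_b\}\qquad(a\ne b).
\end{equation}

\emph{Step 2: radii.} We have $\hat P\Pi_a=\sqrt{\beta_a}\,\hat U^\top E\Pi_a$, and $\norm{E\Pi_a}_\op^2\le C(p+n_a)$ by \eqref{eq:wishart}. The true partition therefore has objective at most
\begin{equation}\label{eq:cost}
C\sum_a\beta_a(p+n_a)\le C(p+\nu).
\end{equation}
Multiply $E\Pi_a$ on the right by an independent uniform orthogonal map of the range of $\Pi_a$. This preserves the law of the data. By \eqref{eq:between}, it leaves $K$, and hence $\hat U$, unchanged. Spherical concentration, applied to the $k-1$ rows of $\hat U^\top E\Pi_a$, shows that with high probability
\begin{equation}\label{eq:radius}
\norm{\hat P_{\cdot,i}-\mu_a}^2\le C\beta_a(1+p/n_a)\ell\le c_0^2s_a^2\qquad(i\in B_a).
\end{equation}
The last inequality uses \eqref{eq:ideal}, \eqref{eq:standing} and $n_k\Delta^2\ge Cp\ell$.

\emph{Step 3: the minimiser.} Suppose that no fitted centre lies within $2c_0s_a$ of $\mu_a$. By \eqref{eq:radius}, the objective is then at least $c_0^2n_as_a^2\ge c_0^2n_k\Delta^2$. This exceeds \eqref{eq:cost}, a contradiction.

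By \eqref{eq:sep}, these $k$ balls are disjoint, so each contains exactly one fitted centre. A column of $B_a$ is within $3c_0s_a$ of the centre in its own ball, and at least $7c_0s_a$ from every other. Hence $\cM=0$.
\end{proof}

\end{document}
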